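# Bias Reduction for Self-Normalized Importance Sampling with Dependent Draws: A Harmonic-Mean Law

Claude

*Autonomous unpublished manuscript*

## Abstract

For $M$ independent draws with bounded weights, the bias of self-normalized importance sampling (SNIS) can be made exponentially small in $M$ by post-processing. In many applications, however, the draws form a single dependent trajectory. We determine how much of the bias can be removed in that case. If the strong mixing coefficients are at most $e^{-a(j)}$, and this bound decays at least polynomially, the least worst-case bias is

$$\exp\{-\Theta(H_M)\},\qquad H_M=\frac{M}{1+\sum_{j\le M}1/a(j)} .$$

Under geometric mixing the optimum is therefore $\exp\{-\Theta(M/\log M)\}$. The lower bound holds for every estimator, even on binary $\psi$-mixing sequences. For geometrically ergodic Markov chains the logarithm disappears: a tuning-free estimator has bias $e^{-cM}$, with the optimal dependence on the spectral gap and the weight bound among range-preserving estimators. Our estimators are convex combinations of six ordinary SNIS estimators and need no further simulation. They have the same asymptotic variance as SNIS whenever the mixing coefficients are summable. The bias bounds extend to all analytic functions of a mean.

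## 1 Introduction

**Background and previous work:** Let $\lambda$ be a probability measure on $(\mathbb X,\mathcal X)$, let $w$ be a positive weight function, and let $\pi(\mathrm dx)\propto w(x)\lambda(\mathrm dx)$ be the target. Given draws $X_1,\dots,X_M$ with law $\lambda$, the SNIS estimator of $\pi(f)$ is

$$\Pi_Mf=\sum_{t=1}^Mw(X_t)f(X_t)\Big/\sum_{t=1}^Mw(X_t).$$

Its bias is typically of order $1/M$ [1]. This matters when many such estimates are averaged or passed to a stochastic optimization algorithm, since averaging removes variance and leaves bias.

Cardoso, Samsonov, Thin, Moulines and Olsson [3] showed that the same draws and weights can be recombined into an estimator, BR-SNIS, whose bias is exponentially small in $M$, provided that $w/\lambda(w)\le\omega$. For rules that select one of the draws, the minimax total variation error is now known to be $(1-1/\omega)^M$ [14, 21]. Unbounded weights are studied in [5].

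All these results require independent draws. Yet SNIS is routinely applied to a dependent record, as in the reweighting of simulations in statistical physics [8], Monte Carlo maximum likelihood [9], and evaluation from logged data. The invariance argument behind BR-SNIS then breaks down, because new candidates depend on the retained state. Thinning repairs it only in part. For a uniformly ergodic chain with time scale $\tau$, keeping one draw in $g$ gives a bias bound of the form $e^{-cM/(g\omega)}+(M/g)e^{-g/\tau}$. The best choice of $g$ gives an exponent of order $\sqrt M$.

**This paper:** We ask for the smallest bias that any post-processing of a dependent record can achieve. As in [3], the budget is fixed and the weights are bounded. The process cannot be restarted or coupled, and its law is unknown. We

- construct, for geometrically ergodic Markov chains, a tuning-free estimator with nonnegative weights, exponentially small bias and the asymptotic variance of SNIS;
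- construct, for every strong mixing rate, an estimator of the same form with bias $Ce^{-cH_M}$;
- prove that the exponent $H_M$ is optimal up to a constant for every rate that is at least polynomial.

The quantity $H_M$ is essentially the harmonic mean of $a(1),\dots,a(M)$. Every time scale below $M$ thus affects the optimal bias, which is not determined by the dependence remaining at lag $M$.

## 2 Main results

### 2.1 Statements

Let $(X_t)_{t\in\mathbb Z}$ be stationary with marginal law $\lambda$. We observe $X_1,\dots,X_M$ and take $M=6n$, which discards at most five draws. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\mathbb N=\{0,1,\dots\}$.

The mixing coefficients are

$$\alpha(j)=\sup|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|,\qquad \psi(j)=\sup\Big|\frac{\mathbb P(A\cap A')}{\mathbb P(A)\mathbb P(A')}-1\Big|,$$

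where $A\in\sigma(X_t:t\le0)$ and $A'\in\sigma(X_t:t\ge j)$ have positive probability. Clearly $\alpha(j)\le\psi(j)$. For bounded variables $Y,Y'$ measurable with respect to these two $\sigma$-fields, Ibragimov's inequality [11] states that

$$|\operatorname{Cov}(Y,Y')|\le4\alpha(j)\|Y\|_\infty\|Y'\|_\infty.\tag{1}$$

We use the weight assumption of [3] and one of two dependence assumptions.

**A1.** $\|w\|_\infty/\lambda(w)\le\omega$.

**A2.** The process is a Markov chain with kernel $P$. With $P^\infty g=\lambda(g)\mathbf 1$, there is an integer $\tau\ge1$ such that $\|P^j-P^\infty\|\le e^{-j/\tau}$ for all $j\ge\tau$. The operator norm is induced either by

- (a) the norm of $L^2(\lambda)$, or by
- (b) the norm $\|g\|=\max\{\lambda(|g|),\sup|g|/V\}$, for some $V\ge1$.

**A3.** $\alpha(j)\le e^{-a(j)}$ for all $j\ge1$, where $a(j)\in[1,\infty]$ is nondecreasing and tends to infinity.

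Case A2(a) covers reversible chains with an absolute spectral gap, with $\tau$ the inverse gap rounded up. By interpolation it also covers uniformly ergodic chains, with $\tau$ a constant multiple of the mixing time. Case A2(b) is geometric ergodicity in its usual $V$-norm form [16, Chapters 15–16]. Our estimators use only the values $w(X_t)$ and $f(X_t)$, so the state of the chain may be hidden.

Put $\Sigma_M=1+\sum_{j=1}^M1/a(j)$ and $H_M=M/\Sigma_M$. Define two effective sample sizes:

| | A2(a) | A2(b) | A3 |
|---|---|---|---|
| $N$ | $M/\tau$ | $M/\tau$ | $H_M$ |
| $\Lambda$ | $N/\omega$ | $N/\omega^2$ | $N/\omega^2$ |

The first task is to estimate a power $\lambda(h)^k$ from a segment of $n$ consecutive draws.

A *pattern* of order $k$ is a vector $g=(g_1,\dots,g_{k-1})$ of positive integers, called gaps. It determines $k$ blocks $J_1,\dots,J_k$, each of $b=\lfloor n/(2k)\rfloor$ consecutive times. The block $J_1$ starts the segment, and $\min J_{l+1}-\max J_l=g_l$. The blocks fit in the segment if $\sum_lg_l\le n/2$.

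A *design* $\nu$ of order $k$ is a finite integer combination of patterns of order $k$. Writing $\bar h(J)$ for the average of $h(X_t)$ over $t\in J$, set

$$U_\nu(h)=\sum_g\nu(g)\prod_{l=1}^k\bar h(J_l),\qquad\|\nu\|_1=\sum_g|\nu(g)|.$$

Let $k_{\max}=\lfloor n/4\rfloor$ under A2 and $k_{\max}=\lfloor H_M/96\rfloor$ under A3.

**Theorem 1 (powers of a mean).** *Assume A2 or A3. For $1\le k\le k_{\max}$ there is an explicit design $\nu_k$ of order $k$ with $\|\nu_k\|_1\le8^k$, all of whose patterns satisfy $\sum_lg_l\le n/2$. For every $k\le N/96$ and bounded measurable $h$,*

$$|\mathbb E\,U_{\nu_k}(h)-\lambda(h)^k|\le(8\|h\|_\infty)^ke^{-N/48}.$$

*Under A2, $\nu_k$ depends only on $n$ and $k$. Under A3, it also depends on $a$.*

The exponent $N/48$ does not deteriorate with $k$. For equally spaced blocks of a Markov chain, (1) would give only an exponent of order $N/k$.

Now split the record into six consecutive segments of length $n$, indexed modulo $6$. Let $Z_i$ be the average weight on segment $i$, and let $\Pi^{(i)}f$ be the SNIS estimator on that segment. Write $[x]_r$ for $x$ clipped to $[-r,r]$. With $U^{(i)}_k=U_{\nu_k}(1-w/Z_{i+2})$ evaluated on segment $i+4$, define

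$$\rho_i=1+\Big[\frac{Z_i}{Z_{i+2}}\Big(1+\sum_{k=1}^{k_{\max}}\big[U_k^{(i)}\big]_{8^{-k}}\Big)-1\Big]_{1/2}.$$

The estimator is

$$\widehat\Pi_Mf=\sum_{i=1}^6\theta_i\,\Pi^{(i)}f,\qquad\theta_i=\frac{1+\rho_i-\rho_{i-2}}6.\tag{2}$$

The $\theta_i$ are nonnegative and sum to one. They do not depend on $f$ or on the scale of $w$. Under A2 they require no knowledge of $P$, $\tau$ or $\omega$.

**Theorem 2.** *Assume A1 and either A2 or A3. For every measurable $f$ with $\|f\|_\infty\le1$:*

*(i) $|\mathbb E\,\widehat\Pi_Mf-\pi(f)|\le Ce^{-c\Lambda}$;*

*(ii) $\mathbb E(\widehat\Pi_Mf-\Pi_Mf)^2\le C\Lambda^{-2}$, and this expectation is $o(1/M)$ for every fixed process with $\sum_j\alpha(j)<\infty$;*

*(iii) for $\delta\in(0,1)$, $|\widehat\Pi_Mf-\pi(f)|\le C\{\log(2/\delta)/\Lambda\}^{1/2}$ with probability at least $1-\delta$.*

By (i), a point resampled from the probability measure $\widehat\Pi_M$ has a law within $Ce^{-c\Lambda}$ of $\pi$ in total variation. If a chain starts from an arbitrary law $\xi$ and its first $m_0$ draws are discarded, the bound in (i) increases by at most $2d_{\rm TV}(\xi P^{m_0},\lambda)$, because $|\widehat\Pi_Mf|\le1$.

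The next result shows that the exponents are optimal. Randomized estimators are covered by taking their conditional expectation given the data.

**Theorem 3 (lower bounds).**

*(i) Let $a$ be as in A3, with $a(j)\ge p\log j$ for all $j$ and some $p\in(0,1]$. Take $\mathbb X=\{-1,1\}$, $w(x)=2+x$ and $f(x)=x$. For every function $T:\mathbb X^M\to\mathbb R$ there is a stationary process satisfying A1 with $\omega=2$, and $\psi(j)\le e^{-a(j)}$ for all $j\ge1$, such that*

$$|\mathbb E\,T(X_1,\dots,X_M)-\pi(f)|\ge e^{-CH_M/p}.$$

*(ii) Let $\omega\ge2$ and $\tau\ge1$. There are $w$ and $f$ on a three-point space, with $\|f\|_\infty\le1$, such that every $T:\mathbb X^M\to[-1,1]$ has absolute bias at least $\frac14e^{-2M/(\tau\omega)}$ for some reversible chain satisfying A1 and A2(a).*

Let $\mathcal B_M(a,\omega)$ be the least worst-case absolute bias over all models satisfying A1 and A3 and all $\|f\|_\infty\le1$. For $\omega\ge2$ and $a(j)\ge p\log j$, Theorems 2 and 3 give the law announced in the abstract:

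$$e^{-CH_M/p}\le\mathcal B_M(a,\omega)\le Ce^{-cH_M/\omega^2}.\tag{3}$$

Both bounds remain valid if $\alpha$ is replaced by $\psi$, or by any coefficient between them. The lower bound places no restriction on the range or variance of the estimator.

The upper bound is not specific to ratios.

**Theorem 4 (analytic functions of a mean).** *Assume A2 or A3. Let $\varphi:\mathbb X\to\mathbb R^d$ be bounded and measurable, with $\lambda(\varphi)$ in a known compact set $\mathcal K$. Let $F$ be real-analytic near $\mathcal K$. There is an estimator $\widehat F$ such that, with $\bar\varphi=M^{-1}\sum_{t=1}^M\varphi(X_t)$,*

$$|\mathbb E\widehat F-F(\lambda(\varphi))|\le Ce^{-cN},\qquad\big\|\widehat F-F(\lambda(\varphi))-DF(\lambda(\varphi))[\bar\varphi-\lambda(\varphi)]\big\|_2\le C/N.$$

*Here $c$ and $C$ depend only on $F$, $\mathcal K$, $d$ and $\|\varphi\|_\infty$.*

### 2.2 Elements of proofs

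**Telescoping the gaps:** We may assume $\|h\|_\infty\le1$ in Theorem 1. Write $\mu(\xi)=\mathbb E\,U_\xi(h)$. Under each assumption we construct designs $\xi_{\mathbf j}$ of order $k$, indexed by $\mathbf j\in\mathbb N^{k-1}$. With $|\mathbf j|=\sum_lj_l$, they satisfy:

- **(P1)** $\|\xi_{\mathbf j}\|_1\le2^{k-1}$, and if $|\mathbf j|\le k$, all patterns of $\xi_{\mathbf j}$ have $\sum_lg_l\le n/2$.
- **(P2)** If $k\le N/96$, then $|\mu(\xi_{\mathbf j})|\le2^{k-1}\eta^{|\mathbf j|}$, where $\eta\le1/4$ and $\eta^k\le e^{-N/48}$.
- **(P3)** If $k\le N/96$, then $\sum_{\mathbf j}\mu(\xi_{\mathbf j})=\lambda(h)^k$.

These properties prove Theorem 1 with $\nu_k=\sum_{|\mathbf j|\le k}\xi_{\mathbf j}$. Indeed, at most $4^k$ indices have $|\mathbf j|\le k$, so $\|\nu_k\|_1\le8^k$. At most $2^{q+k}$ indices have $|\mathbf j|=q$, so

$$|\mu(\nu_k)-\lambda(h)^k|\le\sum_{q>k}2^{q+k}2^{k-1}\eta^q\le(8\eta)^k.$$

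*Proof of Theorem 1 under A2.* Put $\gamma=\lfloor n/(4k)\rfloor$. Let $\langle g\rangle$ denote a gap of length $g$, and define

$$d_0=\langle\gamma\rangle,\qquad d_j=\langle(j+1)\gamma\rangle-\langle j\gamma\rangle\quad(j\ge1),\qquad\xi_{\mathbf j}=d_{j_1}\otimes\cdots\otimes d_{j_{k-1}}.$$

When $|\mathbf j|\le k$ the gaps sum to at most $2k\gamma$, so (P1) holds.

Let $k\le N/96$ and $\eta=e^{-\gamma/\tau}$. Then $\gamma\ge n/(8k)\ge2\tau$, so $\eta\le1/4$ and $\eta^k\le e^{-N/48}$. Fix the position of one draw inside each block. The distance between the $l$th and $(l+1)$th chosen draws is $g_l+r_l$, where $r_l\ge0$ does not depend on the pattern. By the Markov property, $\mu(\xi_{\mathbf j})$ is the average over these positions of

$$\lambda\big(h\,D_{1,j_1}\,h\cdots D_{k-1,j_{k-1}}\,h\big).$$

Here $h$ acts by multiplication, $D_{l,0}=P^{\gamma+r_l}$, and $D_{l,j}=P^{(j+1)\gamma+r_l}-P^{j\gamma+r_l}$ for $j\ge1$.

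For either norm in A2, multiplication by $h$ is a contraction, $\|\mathbf 1\|=1$ and $|\lambda(g)|\le\|g\|$. Moreover, $\|D_{l,j}\|\le2\eta^j$ and $\sum_{j\ge0}D_{l,j}=P^\infty$. This gives (P2) and (P3). ∎

Without the Markov property, the small factors from different gaps need not multiply. We then join the blocks along a tree, lengthening the gaps towards the root. Choosing the tree by Huffman's rule [10] keeps the total length within the harmonic sum $\Sigma_M$ times the required exponent. This is done in Appendix A.1.

**Bias of the estimator:** We need one auxiliary concentration bound, proved in Appendix B.

**Lemma 5.** *Assume A2 or A3, $\omega\ge1$ and $\Lambda\ge6$. Let $\lambda(v)=0$, $\|v\|_\infty\le\omega$ and $\lambda(v^2)\le\omega$. For deterministic $\epsilon_t\in[-1,1]$ and $x>0$,*

$$\mathbb P\Big(\frac1M\sum_{t=1}^M\epsilon_tv(X_t)>x\Big)\le\exp\{-\Lambda(x\wedge x^2)/288\}.$$

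*Proof of Theorem 2(i).* By scale invariance, take $\lambda(w)=1$. Put $K=\lfloor c_0\Lambda\rfloor$, where $c_0\le1/96$ is a small absolute constant. We may assume $K\ge1$, since the bounds of the theorem are trivial when $\Lambda$ is bounded.

The estimator (2) is the average over $i$ of

$$T_i=\Pi^{(i+2)}f+\rho_i\big(\Pi^{(i)}f-\Pi^{(i+2)}f\big),\qquad|T_i|\le2.$$

Fix $i$. Abbreviate $Z=Z_i$, $Z'=Z_{i+2}$, $s=1/Z'$, $\Pi=\Pi^{(i)}$, $\Pi'=\Pi^{(i+2)}$ and $U_k=U_k^{(i)}$. Set $U_0=1$.

*Step 1: removing the clipping.* On segment $i+4$, define

$$\Delta_k=\max_{g:\,\nu_k(g)\ne0}\ \frac1k\sum_{l=1}^k|\bar w(J_l)-1|.$$

There are at most $8^k$ patterns and $2^k$ choices of signs, and $kb\ge M/24$. Lemma 5 with $v=w-1$ and a union bound give the first bound below. Integrating it gives the second. For $k\le K$,

$$\mathbb P(\Delta_k>x)\le16^ke^{-c\Lambda(x\wedge x^2)},\qquad\|\Delta_k\|_{4k}\le C\sqrt{k/\Lambda}.\tag{4}$$

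The same bounds with $k=1$ hold for $|Z-1|$ and $|Z'-1|$.

Let $\delta_0=1/256$, and define

$$\mathcal G'=\{|Z'-1|\le\delta_0\},\qquad\mathcal G=\mathcal G'\cap\Big\{|Z-1|\le\delta_0,\ \max_{k\le K}\Delta_k\le\delta_0\Big\}.$$

For small $c_0$, (4) gives $\mathbb P(\mathcal G^c)\le Ce^{-c\Lambda}$. On $\mathcal G'$ we have $s\le2$ and $|1-s\bar w(J)|\le2(|Z'-1|+|\bar w(J)-1|)$. The arithmetic–geometric mean inequality yields

$$|U_k|\le\{16(|Z'-1|+\Delta_k)\}^k\quad\text{on }\mathcal G'.\tag{5}$$

Thus $|U_k|\le8^{-k}$ on $\mathcal G$ for all $k\le K$, and these terms are not clipped. The outer clipping in $\rho_i$ is also inactive on $\mathcal G$, because $\sum_{k\ge1}8^{-k}=1/7$.

Define

$$\widetilde T=\mathbf 1_{\mathcal G'}\Big\{\Pi'f+s\,(Z\,\Pi f-Z\,\Pi'f)\sum_{k=0}^KU_k\Big\}.$$

Then $|T_i-\widetilde T|\le8^{-K}$ on $\mathcal G$. For small $c_0$, (4) and (5) also give $\|\mathbf 1_{\mathcal G'}U_k\|_4\le8^{-k}$ for $k\le K$. Since $\|Z\|_4\le C$, we obtain $\|\widetilde T\|_2\le C$. By Cauchy–Schwarz,

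$$|\mathbb ET_i-\mathbb E\widetilde T|\le8^{-K}+C\,\mathbb P(\mathcal G^c)^{1/2}\le Ce^{-c\Lambda}.$$

*Step 2: decoupling the segments.* Segments $i$, $i+2$ and $i+4$ are at pairwise distance greater than $n$. Moreover, $\alpha(n)\le e^{-N/6}$. Under A2 this follows from $\alpha(n)\le\|P^n-P^\infty\|$, and under A3 from $\Sigma_M\ge n/a(n)$.

Expand $U_k=\sum_{r=0}^k(-s)^rU_{k,r}$, where $U_{k,r}$ depends only on segment $i+4$ and $|U_{k,r}|\le8^k\binom kr\omega^r$. Then $\widetilde T$ is a sum of products of three bounded factors, one from each segment. The products of their supremum norms sum to at most $(C\omega)^{K+1}$. Applying (1) twice, we see that replacing the three segments by independent copies changes $\mathbb E\widetilde T$ by at most $8(C\omega)^{K+1}e^{-N/6}$.

*Step 3: summing the series.* With independent segments, condition on segment $i+2$ and suppose that $\mathcal G'$ holds. We have $\mathbb E[Z\,\Pi f]=\pi(f)$, $\mathbb EZ=1$, $\lambda(1-sw)=1-s$ and $\|1-sw\|_\infty\le2\omega$. By Theorem 1, the conditional mean of $\widetilde T$ is within $(C\omega)^{K+1}e^{-N/48}$ of

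$$\Pi'f+s\{\pi(f)-\Pi'f\}\sum_{k=0}^K(1-s)^k=\pi(f)-\{\pi(f)-\Pi'f\}(1-s)^{K+1}.$$

Here $|1-s|\le1/255$. Finally, $K+1\le2c_0N/\omega$, so $(C\omega)^{K+1}\le e^{N/96}$ for small $c_0$. Adding the errors from the three steps and the probability that $\mathcal G'$ fails proves (i). ∎

**The lower bound:** We construct stationary sign sequences with mean $u$ whose moments are

$$\mathbb E_u\prod_{t\in A}X_t=u^{|A|}\,\mathbf 1\{A\text{ is admissible}\}.\tag{6}$$

Without the indicator, these are the moments of independent signs. We delete the moments of sets containing a dense cluster. A cluster of $s$ points has amplitude $u^s$, so it can be deleted whenever its gaps are short enough for the mixing bound to tolerate that amplitude.

The remaining sets must have long gaps at every scale, and hence few points. The law of $(X_1,\dots,X_M)$ is then a polynomial of low degree in $u$, and so is the mean of every estimator. The ratio $\pi(f)$ cannot be approximated too well by such a polynomial. Appendix A.3 gives the proof, including the fact that (6) defines a probability law.

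### 2.3 Related works

The closest results are those for independent draws cited above [3, 5, 14, 21]. For time series, split-sample jackknife methods remove a fixed number of terms from a bias expansion in powers of $1/M$ [6]. Coupled chains give exactly unbiased estimators of expectations [12] and of smooth functions of expectations [23]. These require control of the simulator and a random budget, so they do not apply to a fixed record. We know of no earlier exponential bias bound for general reweighting of one Markov trajectory, and no earlier characterization of the optimal bias by mixing coefficients.

Several of our tools come from elsewhere.

- Expanding around a pilot estimate and estimating the successive powers is standard for independent data [2, 17]. See also [4] for smooth functionals and [13] for the link between bias and polynomial approximation.
- Truncating a product of telescoping series by total index is Smolyak's construction [22]. Its use here was suggested by Sherstov's noise-robust polynomials [20], which avoid a similar loss from amplifying each factor separately.
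- The laws (6) resemble Shearer's measure [19]. Their positivity is proved by a polymer induction in the style of Dobrushin [7].
- Lemma 5 is only a tool, and we claim no novelty for it. Its mixing case adapts the Cantor-set blocking of Merlevède, Peligrad and Rio [15]. Its Markov case is a Bernstein bound of the type found in [18].

## 3 Examples

**Mixing rates:** For fixed $\omega\ge2$, evaluating $H_M$ in (3) gives the following as $M\to\infty$.

| Bound on $\alpha(j)$ or $\psi(j)$ | Order of $\log(1/\mathcal B_M)$ |
|---|---|
| $j^{-p}$ | $\log M$ |
| $\exp(-j^\beta)$, $0<\beta<1$ | $M^\beta$ |
| $\exp(-j)$ | $M/\log M$ |
| $\exp(-j\log j)$ | $M/\log\log M$ |
| $\exp(-j\log^2j)$ | $M$ |

Among these and all other rates that are at least polynomial, bias exponentially small in $M$ is attainable exactly when $\sum_j1/a(j)<\infty$.

**Reweighting MCMC output:** Under A2(a), the optimal exponent among estimators with values in $[-1,1]$ is of order $M/(\tau\omega)$. Such chains are geometrically mixing, so the third row of the table shows that the Markov property is worth a factor $\log M$.

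The Markov estimator is also cheap to compute. The coefficient in $\nu_k$ of the pattern $g_l=(1+e_l)\gamma$ is

$$\sum_{\sigma\in\{0,1\}^{k-1}}(-1)^{|\sigma|}\mathbf 1\{|e|+|\sigma|\le k\},$$

which depends only on $|e|$. The position of block $l$ depends only on $l$ and $e_1+\dots+e_{l-1}$. A recursion over these two indices, using cumulative sums, computes $U_{\nu_k}$ in $O(k^2)$ operations. Omitting orders above $K$ changes the estimator by at most $8^{-K}$. Thus (2) can be evaluated to accuracy $\varepsilon$ in $O(M+\log^3(1/\varepsilon))$ arithmetic operations.

**Normalizing constants:** Suppose that $w$ is bounded and $\lambda(w)$ lies in a known compact subset of $(0,\infty)$. Theorem 4 with $F=\log$ estimates $\log\lambda(w)$ from one geometrically ergodic trajectory, with exponentially small bias and the asymptotic variance given by the delta method.

## 4 Conclusion

Exponential bias reduction for SNIS extends from independent draws to geometrically ergodic Markov chains, at no cost in asymptotic variance. For general stationary inputs, its limit is set by the harmonic mean of the mixing exponents.

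The results identify the exponents up to constants. We have not optimized these constants or tested the estimator numerically. Under A3 the estimator needs a bound on the mixing rate, and the dependence of (3) on $\omega$ is not shown to be sharp. Unbounded weights are not covered.

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.

[2] J. Blanchet, N. Chen and P. W. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Winter Simulation Conference*, 2015.

[3] G. Cardoso, S. Samsonov, A. Thin, E. Moulines and J. Olsson. BR-SNIS: Bias reduced self-normalized importance sampling. arXiv:2207.06364, 2022.

[4] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

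[5] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

[6] G. Dhaene and K. Jochmans. Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies*, 2015.

[7] R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *AMS Translations, Series 2*, 1996.

[8] A. M. Ferrenberg and R. H. Swendsen. New Monte Carlo technique for studying phase transitions. *Physical Review Letters*, 1988.

[9] C. J. Geyer and E. A. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *J. Royal Statistical Society B*, 1992.

[10] D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proceedings of the IRE*, 1952.

[11] I. A. Ibragimov. Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 1962.

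[12] P. E. Jacob, J. O'Leary and Y. F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *J. Royal Statistical Society B*, 2020.

[13] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183, 2017.

[14] A. Kurennoy, R. Yarullin and F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

[15] F. Merlevède, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, 2009.

[16] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press, 2009.

[17] S. Moka, D. P. Kroese and S. Juneja. Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843, 2019.

[18] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 2015.

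[19] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 1985.

[20] A. A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 2013.

[21] S. Shin, J. Pang and K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

[22] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 1963.

[23] T. Wang and G. Wang. Unbiased multilevel Monte Carlo methods for intractable distributions: MLMC meets MCMC. *Journal of Machine Learning Research*, 2023.

## A Proofs

### A.1 Proof of Theorem 1 under A3

Let $L(x)=\min\{j\ge1:a(j)\ge x\}$, so that $\alpha(L(x))\le e^{-x}$.

**Lemma 6.** *Let $x_1,\dots,x_r>0$ and $r\le Y\le H_M$. If $\#\{i:x_i>x\}\le Y/x$ for every $x>0$, then $\sum_iL(x_i)\le Y\Sigma_M$.*

*Proof.* The hypothesis gives $x_i\le Y\le H_M$, and $H_M\le a(M)$ by monotonicity of $a$. Hence $L(x_i)=1+\#\{j\le M:a(j)<x_i\}$. Summing over $i$ gives at most $r+\sum_{j\le M}Y/a(j)$. ∎

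*Construction.* Fix $k\le N/96$. Put $B=N/(48k)\ge2$, $\eta=e^{-B}$ and $G(y)=L(By)$. Then $\eta\le1/4$, $\eta^k=e^{-N/48}$ and $\alpha(G(y))\le\eta^y$. All designs below, whatever their order, use the block length $\lfloor n/(2k)\rfloor$.

Let $\xi*_y\xi'$ be the bilinear extension of the concatenation $(g,g')\mapsto(g,G(y),g')$. Given $\mathbf j\in\mathbb N^{k-1}$, start with a list of $k$ copies of the one-block design, each assigned *level* $1$.

At step $l=1,\dots,k-1$, remove two designs $\xi,\xi'$ with the smallest levels $y,y'$, breaking ties by a fixed rule. Put $z=y+y'+j_l$, and insert at level $z$ the design

$$\xi*_z\xi'\quad\text{if }j_l=0,\qquad\qquad\xi*_z\xi'-\xi*_{z-1}\xi'\quad\text{if }j_l\ge1.$$

Let $\xi_{\mathbf j}$ be the last remaining design. It has order $k$ and level $k+|\mathbf j|$.

*Property (P1).* By induction, a design of order $s$ in the list has $\|\xi\|_1\le2^{s-1}$.

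Suppose that $|\mathbf j|\le k$, so that the levels in the list always sum to at most $2k$. We claim that, for any $y>0$, at most $4k/y$ steps produce a level of at least $y$.

Consider the first moment at which the list has at most one design of level below $y$. Every earlier step removed two designs of level below $y$. Hence all designs of level at least $y$ produced so far are still in the list. The list contains $m\le2k/y$ designs of level at least $y$, so at most $m$ steps remain. This proves the claim.

Each pattern of $\xi_{\mathbf j}$ has one gap per step. Its length is at most $L(Bz)$, where $z$ is the level produced at that step. Lemma 6 with $Y=4kB=H_M/12$ bounds the sum of the gaps by $M/12=n/2$.

*Property (P2).* Let $\xi,\xi'$ in the list have orders adding up to $S\ge2$. By stationarity and (1),

$$|\mu(\xi*_z\xi')-\mu(\xi)\mu(\xi')|\le4\eta^z\|\xi\|_1\|\xi'\|_1\le2^S\eta^z.\tag{7}$$

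We show by induction that a design of order $s$ and level $y$ satisfies $|\mu(\xi)|\le2^{s-1}\eta^{y-s}$. This holds initially. If $j_l=0$, the new design has absolute mean at most

$$2^{S-2}\eta^{z-S}+2^S\eta^z\le(2^{S-2}+1)\eta^{z-S}\le2^{S-1}\eta^{z-S}.$$

If $j_l\ge1$, the product $\mu(\xi)\mu(\xi')$ cancels. The absolute mean is then at most $2^{S+1}\eta^{z-1}\le2^{S-1}\eta^{z-S}$, since $\eta^{S-1}\le1/4$. Applying the bound to $\xi_{\mathbf j}$ gives (P2).

*Property (P3).* Fix $j_1,\dots,j_{l-1}$. By telescoping and (7), the mean of the design inserted at step $l$, summed over $j_l\ge0$, equals $\mu(\xi)\mu(\xi')$. So the product of the means in the list after step $l$, summed over $j_l$, equals that product before step $l$.

The initial product is $\lambda(h)^k$. Summing successively over $j_{k-1},\dots,j_1$ gives (P3), and the sum converges absolutely by (P2). ∎

### A.2 Proof of Theorem 2(ii) and (iii)

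We keep the notation of the proof of (i). Let $\bar v_i$ be the average of $v=w(f-\pi(f))/2$ on segment $i$. This $v$ satisfies the hypotheses of Lemma 5. Since $Z_i(\Pi^{(i)}f-\pi(f))=2\bar v_i$,

$$R:=\max_i|\Pi^{(i)}f-\pi(f)|\le2\max_i(|\bar v_i|+|Z_i-1|).\tag{8}$$

As $R\le2$, Lemma 5 gives $\mathbb P(R>x)\le Ce^{-c\Lambda x^2}$ for all $x>0$. This proves (iii), because $|\widehat\Pi_Mf-\pi(f)|\le R$. It also gives $\|R\|_4\le C\Lambda^{-1/2}$.

On $\mathcal G$, (5) implies $|U_k|\le16\cdot8^{-(k-1)}(|Z'-1|+\Delta_k)$ for $1\le k\le K$. Therefore, on $\mathcal G$,

$$|\rho_i-1|\le C\Big(|Z-1|+|Z'-1|+\sum_{k=1}^K8^{-k}\Delta_k+8^{-K}\Big).$$

Elsewhere $|\rho_i-1|\le1/2$. By (4), $\|\rho_i-1\|_4\le C\Lambda^{-1/2}$.

Put $z_i=Z_i/\sum_lZ_l$, so that $\Pi_Mf=\sum_iz_i\Pi^{(i)}f$ and $|6z_i-1|\le2\sum_l|Z_l-1|$. Then $\varepsilon_M=\sum_i|\theta_i-z_i|$ satisfies $\varepsilon_M\le2$ and $\|\varepsilon_M\|_4\le C\Lambda^{-1/2}$. Since both sets of coefficients sum to one,

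$$|\widehat\Pi_Mf-\Pi_Mf|\le\varepsilon_MR.$$

Cauchy–Schwarz gives the first claim of (ii).

For a bounded, centered, stationary sequence with $\sum_j\alpha(j)<\infty$, the partial sums divided by $\sqrt n$ converge in law to a possibly degenerate Gaussian, and their second moments converge to its variance [11]. Their squares are therefore uniformly integrable. By (8), so is $MR^2$. Also $\Lambda\to\infty$, so the bounded variables $\varepsilon_M$ tend to zero in probability. Hence $M\,\mathbb E[\varepsilon_M^2R^2]\to0$. ∎

### A.3 Proof of Theorem 3

*Proof of (i).* Write $\Sigma=\Sigma_M$ and $H=H_M$. Set

$$B=\max\{1,p\log(\Sigma/4)\},\qquad D=\lceil B\Sigma\rceil,\qquad u_0=\frac{e^{-B}}{100D^2},\qquad\Sigma'=\sum_{j=1}^M\frac1{a(j)\vee B}.$$

We first record that

$$1/B+\Sigma'\ge\Sigma/2,\qquad B\le4H,\qquad\log(6e/u_0)\le CB/p.\tag{9}$$

If $B=1$, then $1/B+\Sigma'=\Sigma$. If $B>1$, then $\Sigma>4$, and $a(j)<B$ implies $j<\Sigma/4$. Hence $\Sigma'\ge\Sigma-1-\Sigma/4\ge\Sigma/2$. This proves the first inequality. The second follows from it and from $1/B+\Sigma'\le2M/B$. The third follows from $D\le2B\Sigma$ and $\log\Sigma\le B/p+\log4$.

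*Step 1: admissible sets.* A *train* is a nonempty set $\Gamma=\{t_1<\dots<t_s\}\subset\mathbb Z$ with $t_l-t_1<(l-1)D$ for $2\le l\le s$. Its *interval* is $I(\Gamma)=[t_1,t_1+sD)\cap\mathbb Z$, which contains $\Gamma$. Trains are the busy periods of a queue with service time $D$. The number of trains of size $s$ whose interval contains a given site is at most

$$sD\binom{sD-1}{s-1}=s\binom{sD}s\le(2eD)^s.\tag{10}$$

Every finite $A\subset\mathbb Z$ splits uniquely into trains with disjoint intervals, called its *components*. They are found by repeatedly removing the longest initial part of $A$ that is a train.

Any train contained in $A$ lies in a single component. To see this, suppose it starts at the $m$th point of a component $\{t_1<\dots<t_s\}$, and that its $l$th point is its first outside that component. Then $l-1\le s-m+1$. That point is therefore less than $t_m+(l-1)D\le t_1+sD$. It lies in the interval of the component, which is a contradiction.

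Call a train of size $s\ge2$ *forbidden* if

$$a(t_{l+1}-t_l)\le sB\quad\text{for all }l<s.$$

Call a finite set *admissible* if it contains no forbidden train. Admissibility is translation invariant and passes to subsets. A set is admissible exactly when all its components are. The empty set and all singletons are admissible.

*Step 2: existence of the process.* Let $0\le u\le u_0$. For finite $W\subset\mathbb Z$ and $x\in\{-1,1\}^W$, put

$$\Xi_W(x)=\sum_{A\subset W\text{ admissible}}u^{|A|}x_A,\qquad x_A=\prod_{t\in A}x_t.$$

For $S\subset\mathbb Z$, let $\Xi_W^S$ be the same sum restricted to sets whose component intervals avoid $S$. We claim that, for all $S$ and $t$,

$$\Xi_W^S>0,\qquad\Xi_W^{S\cup\{t\}}\le e^{1/D}\,\Xi_W^S.\tag{11}$$

Only the finitely many sites covered by intervals of trains in $W$ are relevant. We use induction on the number of relevant sites outside $S$. If there are none, then $\Xi_W^S=1$.

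Otherwise let $t\notin S$ be relevant. Separating the component whose interval contains $t$ gives

$$\Xi_W^S=\Xi_W^{S\cup\{t\}}+\sum_\Gamma u^{|\Gamma|}x_\Gamma\,\Xi_W^{S\cup I(\Gamma)}.$$

The sum is over admissible trains $\Gamma\subset W$ with $t\in I(\Gamma)$ and $I(\Gamma)\cap S=\emptyset$. Since $|I(\Gamma)|=D|\Gamma|$, the induction hypothesis gives $0<\Xi_W^{S\cup I(\Gamma)}\le e^{|\Gamma|}\Xi_W^{S\cup\{t\}}$. By (10),

$$\frac{\Xi_W^S}{\Xi_W^{S\cup\{t\}}}\ge1-\sum_{s\ge1}(2e^2Du_0)^s\ge1-\frac1{2D}\ge e^{-1/D}.$$

This proves (11).

The functions $2^{-|W|}\Xi_W$ are thus positive and sum to one. They are consistent, because summing over $x_t$ removes exactly the terms containing $t$. They are also translation invariant. By Kolmogorov's theorem they define a stationary law $\mathbb P_u$ satisfying (6). In particular, $\mathbb E_uX_t=u$.

*Step 3: mixing.* Let $W_-\subset(-\infty,0]$ and $W_+\subset[j,\infty)$ be finite, with $j\ge1$. The difference $\Xi_{W_-}\Xi_{W_+}-\Xi_{W_-\cup W_+}$ is the sum of $u^{|A|}x_A$ over the inadmissible $A\subset W_-\cup W_+$ for which both $A\cap W_-$ and $A\cap W_+$ are admissible.

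Such an $A$ contains a forbidden train meeting both sides. That train has a gap of at least $j$, so its size is at least $a(j)/B$. It lies in a component $\Gamma$ of $A$ with $\{0,\dots,j\}\subset I(\Gamma)$, and only one component can have this property.

Given $\Gamma$, the other components form arbitrary admissible subsets of $W_-$ and $W_+$ whose component intervals avoid $I(\Gamma)$. Those intervals lie on opposite sides of $I(\Gamma)$, so the two choices do not constrain each other. Their total contribution is

$$\Xi_{W_-}^{I(\Gamma)}\,\Xi_{W_+}^{I(\Gamma)}\le e^{2|\Gamma|}\,\Xi_{W_-}\Xi_{W_+},$$

by (11). Using (10) and $2e^3Du_0\le e^{-B}/2$, we obtain

$$\Big|\frac{\Xi_{W_-\cup W_+}}{\Xi_{W_-}\Xi_{W_+}}-1\Big|\le\sum_{s\ge\max\{1,\,a(j)/B\}}(2e^3Du_0)^s\le e^{-a(j)}.$$

The sum is empty if $a(j)=\infty$. Summing over configurations and approximating general events by cylinder events gives $\psi(j)\le e^{-a(j)}$.

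*Step 4: admissible sets are small.* Let $\{t_1<\dots<t_k\}$ be an admissible subset of $\{1,\dots,M\}$ of maximal size. We show that

$$(k+1)B\le30H.\tag{12}$$

If $k<\max\{4,4M/D\}$, this follows from $B\le4H$ and $D\ge B\Sigma$. So assume $k\ge\max\{4,4M/D\}$.

Call an index $i$ *good* if $t_l-t_i<(l-i)D$ for all $l>i$. At most $M/D$ indices are not good. Indeed, take the first such index $i$ and some $l>i$ with $l-i\le(t_l-t_i)/D$. Discard the indices $i,\dots,l-1$, and repeat among the indices from $l$ onwards. The intervals $[t_i,t_l)$ so obtained are disjoint, which gives the count.

Let $2\le s\le k/2$. At least $k/4$ indices $i\le k-s+1$ are good. For each of them, $\{t_i,\dots,t_{i+s-1}\}$ is a train that is not forbidden, so it has a gap $g$ with $a(g)>sB$. Each gap belongs to fewer than $s$ of these trains. Hence at least $k/(4s)$ of the gaps $g=t_{l+1}-t_l$ satisfy $a(g)>sB$.

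Now let $j\le M$ satisfy $a(j)\le kB/4$, and take $s=\max\{2,\lceil a(j)/B\rceil\}$. Then $s\le k/2$ and $a(j)\le sB\le2(a(j)\vee B)$. By monotonicity of $a$,

$$\#\{l:t_{l+1}-t_l>j\}\ge\frac{kB}{8(a(j)\vee B)}.$$

The remaining values of $j$ contribute at most $4M/(kB)$ to $\Sigma'$. Summing over $j$ gives

$$M\ge\sum_l(t_{l+1}-t_l)\ge\frac{kB}8\Big(\Sigma'-\frac{4M}{kB}\Big),$$

so $kB\Sigma'\le12M$. Since $k\le M$, we get $kB(1/B+\Sigma')\le13M$. By (9), $kB\le26H$, and (12) follows.

*Step 5: polynomial approximation.* For any $T$, the function $u\mapsto\mathbb E_uT$ is a polynomial of degree at most $k$ on $[0,u_0]$. Under $\mathbb P_u$, we have $\|w\|_\infty/\lambda(w)\le3/2$ and

$$\pi(f)=\frac{1+2u}{2+u}=2-\frac3{2+u}.$$

Apply the finite difference of order $k+1$ at $0$, with step $u_0/(k+1)$. It annihilates $\mathbb E_uT$. On $3/(2+u)$ its absolute value is

$$\frac{3\,(k+1)!\,\{u_0/(k+1)\}^{k+1}}{\prod_{i=0}^{k+1}\{2+iu_0/(k+1)\}}\ge\Big(\frac{u_0}{3e}\Big)^{k+1}.$$

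The absolute values of its coefficients sum to $2^{k+1}$. So at one of the nodes the absolute bias is at least $(u_0/(6e))^{k+1}$. By (9) and (12), this is at least $e^{-CH/p}$. ∎

*Proof of (ii).* Let $\varepsilon=\frac14e^{-2M/(\tau\omega)}$. On $\{-1,0,1\}$, take $f(x)=x$, $w(\pm1)=1$ and $w(0)=\varepsilon/\omega$. Let $\lambda_\pm$ give mass $1/\omega$ to $\pm1$ and the remaining mass to $0$. Then A1 holds, and the targets satisfy $\pm\pi_\pm(f)\ge1-\varepsilon$.

The kernels $P_\pm(x,\cdot)=e^{-1/\tau}\delta_x+(1-e^{-1/\tau})\lambda_\pm$ are reversible and satisfy A2(a). Under either one, the record is identically zero with probability at least

$$(1-1/\omega)\{1-1/(\tau\omega)\}^{M-1}\ge2\varepsilon.$$

If $T(0,\dots,0)\le0$, then $\mathbb E_+T\le1-2\varepsilon$, so the absolute bias is at least $\varepsilon$. Otherwise the same argument applies to $P_-$. ∎

### A.4 Proof of Theorem 4

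Constants here may depend on $F$, $\mathcal K$, $d$ and $\|\varphi\|_\infty$. Write $m=\lambda(\varphi)$. Choose $r>0$ such that $F$ is analytic near the closed $r$-neighborhood $\mathcal K_r$ of $\mathcal K$. By Cauchy's estimates and compactness, the symmetric multilinear forms $F_k(y)=D^kF(y)/k!$ have norm at most $C^k$ for $k\ge1$ and $y\in\mathcal K_r$.

Let $y_i$ be the average of $\varphi$ on segment $i$, and put $y=y_{i+2}$. If $y\notin\mathcal K_r$, set $T_i=0$. Otherwise set

$$T_i=F(y)+F_1(y)[y_i-y]+\sum_{k=2}^{k_{\max}}[W_k]_{8^{-k}},$$

where, with the blocks placed in segment $i$,

$$W_k=\sum_g\nu_k(g)\,F_k(y)\big[\bar\varphi(J_1)-y,\dots,\bar\varphi(J_k)-y\big].$$

Let $\widehat F=\frac16\sum_iT_i$. Each $T_i$ is bounded by a constant, so we may assume that $K=\lfloor c_0N\rfloor\ge2$, where $c_0$ is small.

Apply Lemma 5 with $\omega=1$ to the rescaled coordinates of $\varphi-m$. Then (4) holds with $\Lambda=N$, up to constants, for $\Delta_k=\max_gk^{-1}\sum_l|\bar\varphi(J_l)-m|$. In place of (5) we have

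$$|W_k|\le\{C(|y-m|+\Delta_k)\}^k.$$

Let $\mathcal G'=\{|y-m|\le\delta_0\}$, and let $\mathcal G$ also require $|y_i-m|\le\delta_0$ and $\max_{k\le K}\Delta_k\le\delta_0$. Choose $\delta_0\le r$ small, and then $c_0$ small. As in Step 1 of the proof of Theorem 2(i), we may insert $\mathbf 1_{\mathcal G'}$, stop the sum at $K$ and remove the clipping, at a cost of $Ce^{-cN}$ in expectation.

The resulting variable is a polynomial in averages from segment $i$, whose coefficients are bounded functions of $y$. The supremum norms of its terms sum to at most $C^K$. By (1), making the two segments independent costs at most $4C^Ke^{-N/6}$.

Now fix $y$ and expand $W_k$ in coordinates. Since $F_k(y)$ is symmetric, $W_k$ is a combination, with total absolute coefficient at most $C^k$, of the polarized forms

$$\frac1{2^kk!}\sum_{\epsilon\in\{-1,1\}^k}\epsilon_1\cdots\epsilon_k\,U_{\nu_k}\Big(\sum_l\epsilon_lh_l\Big),$$

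where each $h_l$ is a coordinate of $\varphi-y$. Theorem 1 and $k^k/k!\le e^k$ give

$$\big|\mathbb E\,W_k-F_k(y)[m-y,\dots,m-y]\big|\le C^ke^{-N/48}.$$

On $\mathcal G'$, the Taylor polynomial of degree $K$ at $y$, evaluated at $m$, is within $C2^{-K}$ of $F(m)$. For small $c_0$, these bounds prove the first claim.

On $\mathcal G$, Taylor's formula and the bound on $W_k$ give

$$|T_i-F(m)-DF(m)[y_i-m]|\le C\Big(|y-m|^2+|y_i-m|^2+\sum_{k=2}^K8^{-k}\Delta_k^2+8^{-K}\Big).$$

By (4), the right-hand side has $L^2$ norm at most $C/N$. The left-hand side is bounded, and $\mathbb P(\mathcal G^c)\le Ce^{-cN}$. Averaging over $i$ proves the second claim. ∎

## B Exponential moments of weighted sums

We prove Lemma 5. It suffices to show that, for $0\le\theta\le\Lambda/24$,

$$\mathbb E\exp\Big(\frac\theta M\sum_{t=1}^M\epsilon_tv(X_t)\Big)\le e^{72\theta^2/\Lambda}.\tag{13}$$

The lemma then follows from Markov's inequality with $\theta=\Lambda(x\wedge1)/144$.

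*Proof under A2.* Let $\sigma^2=\omega$ in case (a) and $\sigma^2=\omega^2$ in case (b), so that $\Lambda=M/(\tau\sigma^2)$. Split the times into residue classes modulo $\tau$. Each class has at most $2M/\tau$ elements. By convexity, it suffices to bound $\mathbb E\prod_t(1+u_t(X_t))$ over one class, where $u_t=e^{\beta\epsilon_tv}-1$ and $\beta=\theta\tau/M$.

Since $\beta\omega\le1/4$, with $\kappa=2\beta\sigma$ we have

$$\|u_t\|_\infty\le\tfrac13,\qquad0\le\lambda(u_t)\le\kappa^2/4,\qquad\|u_t\|\le\kappa,\qquad|\lambda(u_tg)|\le\kappa\|g\|.$$

The expectation is obtained by applying the operators $g\mapsto P^\tau((1+u_t)g)$ successively to $\mathbf 1$, and then integrating against $\lambda$.

Write $g=x\mathbf 1+g_0$ with $\lambda(g_0)=0$, and decompose its image in the same way as $x'\mathbf 1+g_0'$. Using $\|P^\tau-P^\infty\|\le1/e$, we get

$$|x'|\le(1+\kappa^2/4)|x|+\kappa\|g_0\|,\qquad\|g_0'\|\le\tfrac12(\kappa|x|+\|g_0\|).$$

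Thus, if $|x|\le A$ and $\|g_0\|\le\kappa A$, the image satisfies the same bounds with $A(1+2\kappa^2)$ in place of $A$. Starting from $A=1$, the expectation is at most $\exp(4\kappa^2M/\tau)=\exp(16\theta^2/\Lambda)$. ∎

*Proof under A3.* Let $2^r$ be the largest power of two not exceeding $N/6$. Define

$$S_0=\{0\},\qquad S_{d+1}=S_d\cup\big(S_d+\max S_d+L(6\cdot2^d)\big).$$

For each $d<r$, the construction puts $2^{r-1-d}$ gaps of length $L(6\cdot2^d)$ in $S_r$. Lemma 6 with $Y=6\cdot2^r$ gives $S_r\subset[0,M]$.

Put $\zeta_t=\epsilon_tv(X_t)/\omega$ for $1\le t\le M$, and $\zeta_t=0$ otherwise. For $0\le\beta\le1$, let

$$\phi_d=\sup_{z\in\mathbb Z}\mathbb E\exp\Big(\beta\sum_{t\in S_d+z}\zeta_t\Big)\ge1.$$

Hoeffding's lemma gives $\phi_0\le e^{\beta^2/2}$. The exponential in the definition of $\phi_d$ differs from $1$ by at most $\beta2^de^{2^d}$. Applying (1) to the two halves of $S_{d+1}+z$, after subtracting $1$ from each factor, yields

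$$\phi_{d+1}\le\phi_d^2+4e^{-6\cdot2^d}\beta^24^de^{2\cdot2^d}\le\phi_d^2+\beta^2\le\phi_d^2e^{\beta^2}.$$

By induction, $\log\phi_r\le\frac32\,2^r\beta^2$.

Each $t\in\{1,\dots,M\}$ lies in exactly $2^r$ of the $2M$ sets $S_r+z$ with $1-M\le z\le M$. The exponent on the left of (13) is therefore the average over these $z$ of $\beta\sum_{t\in S_r+z}\zeta_t$, with $\beta=2\theta\omega/2^r$. Since $2^r>N/12$, we have $\beta\le1$. By convexity, the left-hand side of (13) is at most

$$\phi_r\le\exp(6\theta^2\omega^2/2^r)\le\exp(72\theta^2/\Lambda).\qquad∎$$
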